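# Exact Competitive Ratios for Online Allocation with Unknown Shared Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Shared Supply Allocation (OSSA), a hub with a hidden amount of stock supplies several sites ahead of demand, paying a fixed charge per truck and a penalty per lost sale. Neoh, Choo, Yue and Tambe gave a policy of cost at most $\frac43\,\mathrm{cost}(\mathrm{OPT})+3p\sum_i(b_i+c_i)$. They showed that $4/3$ is tight on one two-site network, and they placed the best additive constant between $1/8$ and $3$.

We determine the optimal deterministic and randomized competitive ratios of *every* network. Both are strictly below $4/3$ unless the network contains a free route and a route whose unit cost is exactly half the penalty. We attain both with additive constant $1$, and we prove that this constant is optimal. On every network, one random draw is worth exactly as much as knowing the supply. The exact ratios extend to site-dependent penalties and to any hidden polymatroid constraint on supply, such as a hierarchy of unknown regional budgets. Finally, ratio $4/3$ and additive constant $1$ remain achievable when an adversary replenishes the hub over time.

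## 1 Introduction

A relief agency has to send goods to its field sites before it knows who will need them, and often before it knows how much it can distribute. Serving a remote site today may leave nothing for a nearby site tomorrow. Withholding goods is also costly if they turn out to be plentiful.

Neoh, Choo, Yue and Tambe [NCYT26] model this dilemma as the OSSA problem. A truck to site $i$ carries $c_i$ units and costs $w_i$. At most $b_i$ units are demanded there per step, and each lost sale costs $p$. Their main theorem [NCYT26, Theorem 5] states that a deterministic policy called GPA satisfies

$$\mathrm{cost}(\mathrm{GPA})\le \tfrac43\,\mathrm{cost}(\mathrm{OPT})+3p\sum_i(b_i+c_i).\tag{1}$$

To our knowledge, this is the best guarantee known for OSSA.

The worst-case ratio $4/3$ cannot be lowered [NCYT26, Proposition 7]. However, a planner knows its own routes and costs, so the relevant question is what can be guaranteed on the network at hand. The additive term in (1) is also a factor of $24$ above the known lower bound [NCYT26, Proposition 6]. We answer the first question and close this gap.

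**Relation to prior models.** We work in a model that contains OSSA. Each site has its own penalty $p_i$, and the hidden supply may impose limits on many groups of sites at once. Our lower bounds use only a single pool of supply, so the ratios are also exact in the original model.

**Our contributions.**

- **Exact ratios for every network.** We give explicit numbers $\alpha_R\le\alpha_D$, determined by the unit costs and penalties, such that the optimal ratios are as follows (Theorem 5, Propositions 7 and 8).

  | | Supply hidden | Supply known |
  |---|---|---|
  | Deterministic | $\alpha_D$ | $\alpha_R$ |
  | Randomized | $\alpha_R$ | $\alpha_R$ |

  With equal penalties, $\alpha_D\le4/3$, and equality holds only in the case named in the abstract. If penalties differ by a factor of at most $\kappa$, the exact worst case is $4/(4-\kappa)$ for $\kappa\le2$ and $\kappa$ for $\kappa\ge2$ (Corollary 6).

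- **The optimal additive constant.** All our guarantees have additive term $\sum_i p_i(b_i+c_i)$, one third of that in (1). No smaller multiple works on all networks, even with randomization, known supply and an arbitrarily large ratio (Proposition 9).

- **Replenishment.** Stochastic replenishment is posed as a future direction in [NCYT26]. We obtain the optimal worst-case ratio, with the same additive term, under adversarial replenishment (Theorem 11).

All proofs are in Appendix A.

## 2 Model

**Notation.** We write $(z)_+=\max\{z,0\}$, $[n]=\{1,\dots,n\}$ and $x(A)=\sum_{i\in A}x_i$.

**Definition 1 (Generalized OSSA).** A *network* consists of $n$ sites. Site $i$ has a truck cost $w_i\ge0$, an integer truck capacity $c_i\ge1$, an integer demand bound $b_i\ge1$ and a penalty $p_i>0$. The network is known to the algorithm.

An *instance* adds a finite sequence of integer demands $0\le d_i^t\le b_i$, whose length is not announced. It also adds a hidden *supply function* $f:2^{[n]}\to\mathbb Z_{\ge0}$ that is nondecreasing and submodular, with $f(\emptyset)=0$. A vector $x\ge0$ is *feasible* if $x(A)\le f(A)$ for all $A\subseteq[n]$.

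The algorithm chooses integer shipments $\ell_i^t\ge0$ whose sitewise totals form a feasible vector. With $k_i^t$ denoting the stock of site $i$ at the start of step $t$, it pays

$$\sum_i\sum_t\Big(w_i\big\lceil \ell_i^t/c_i\big\rceil+p_i(d_i^t-k_i^t)_+\Big).$$

The original problem has $p_i=p$ for all $i$ and a *single pool*, meaning $f(A)=s$ for all $A\ne\emptyset$. Nested national, regional and local budgets give another standard example of a supply function.

**Online order of events.** Step $t$ has three stages.

1. Demand is served from local stock, and any excess is lost.
2. The algorithm sees the demand and submits a request for each site. The hub handles the requests one at a time, granting as much of each as feasibility allows. A request that is not granted in full is *cut*.
3. The stock becomes $k_i^{t+1}=(k_i^t-d_i^t)_++\ell_i^t$.

An algorithm has *ratio* $\alpha$ on a network if $\mathbb E[\mathrm{cost}(\mathrm{ALG})]\le\alpha\,\mathrm{cost}(\mathrm{OPT})+\beta$ on all instances, for some $\beta$ independent of the demands and the supply. Here OPT is the offline optimum, and the instance is fixed before any random choices are made.

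**Simplifying model assumptions.** As in [NCYT26], we take $k_i^1=b_i$. Define

$$a_i=w_i/c_i,\qquad v_i=p_i-a_i,\qquad B=\sum_i p_i(b_i+c_i).$$

Thus $a_i$ is the unit cost of a full truck, and $v_i$ is the saving from serving one unit. Never supplying a site with $v_i\le0$ is optimal, so we assume $v_i>0$ for all $i$. We index the sites so that $v_1\le\dots\le v_n$ and put $v_0=0$. This reverses the order used in [NCYT26].

## 3 Related Work

**Shared supply.** The closest work is [NCYT26]. We take from it the model, the idea of supplying a fixed fraction of each site's demand, and the distinction between exhausted and unexhausted supply. Its experimental baseline $\rho$-Greedy also tracks a fraction of cumulative demand without inspecting local stock, although that baseline is told the true ratio of supply to demand. Our two-site lower bounds refine the instance behind [NCYT26, Proposition 7].

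**Online revenue management.** For a known capacity, Ball and Queyranne [BQ09] found the optimal revenue ratio for every set of fares. Lan et al. [LGBK08] treat demand bounds and absolute regret, and Lan [Lan23] treats adjustable regret. Ahmadi-Javid and Mohammadi [AM26] study known nested capacities, using shortest paths and a single initial random draw.

Our randomized lower bound uses the increasing-fare sequences of [BQ09]. Our random cutoff is related to the price skimming of Eren and Maglaras [EM10]. Its analysis can be viewed as a polymatroid version of the unit-by-unit accounting in the valuation tracking of Ma, Simchi-Levi and Teo [MST21].

Revenue guarantees do not transfer to OSSA. Each extra unit of demand raises the offline *cost*, so the adversary pays for every site it uses and must choose which sites to use. In addition, our capacity is hidden.

**Admission control and unknown supply.** Minimizing rejection costs under known capacities, with preemption, is studied in [AAG09]. Mahdian and Saberi [MS06] study auctions with unknown supply, where the bidders are known in advance.

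## 4 Credit-Based Online Allocation

Let $N_i^t=(\sum_{u\le t}d_i^u-k_i^1)_+$ be the cumulative *net demand* at site $i$, and let $\nu_i^t=N_i^t-N_i^{t-1}\le b_i$. Let $L_i^t$ be the cumulative amount received there. Omitting the time superscript means taking the final value.

**A lower bound on the offline optimum.** Let $P$ be the set of feasible vectors $x\le N$, and define

$$\Phi(x)=\sum_i(p_iN_i-v_ix_i),\qquad \mathrm{LP}=\min_{x\in P}\Phi(x).$$

Suppose a solution ships totals $L$, and put $x_i=\min\{L_i,N_i\}$. At site $i$ it pays at least $a_ix_i+p_i(N_i-x_i)$. Hence $\mathrm{LP}\le\mathrm{cost}(\mathrm{OPT})$. For the original problem, LP is the relaxed benchmark used in [NCYT26].

**The policy.** We separate the decision of how much demand to cover from the decision of when to send trucks. A *credit rule* produces, online, numbers $G_i^t$ with $G_i^0=0$ and $0\le G_i^t-G_i^{t-1}\le\nu_i^t$.

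> **Algorithm 1: Credit Allocation (CA).**
> Set $Q_i^0=0$. At each step $t$, for each site $i$:
> 1. Update the credit $G_i^t$.
> 2. Set $Q_i^t=c_i\lfloor G_i^t/c_i\rfloor$.
> 3. Request $Q_i^t-Q_i^{t-1}$ units.

A truck is requested only after its whole load has been earned as credit. We use three credit rules. The first is deterministic.

**Lemma 2 (Proportional credit).** *Suppose $\alpha\ge1$ satisfies*

$$(p_i-\alpha a_i)_+\,(p_j-\alpha a_j)_+\le\alpha v_i^2\qquad\text{for all }i,j\in[n].\tag{D}$$

*Let $\gamma_i=(p_i-\alpha a_i)_+/v_i\in[0,1]$. Then CA with $G_i^t=\gamma_iN_i^t$ costs at most $\alpha\,\mathrm{LP}+B$.*

The proof charges a common shadow price for every unit drawn from an exhausted part of the supply. Condition (D) says that each site can absorb this charge.

The other two rules are built from a distribution over cutoffs.

**Lemma 3 (Cutoff credit).** *Suppose $\alpha\ge1$ and $F_0,\dots,F_n$ satisfy*

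$$0=F_0\le\dots\le F_n=1,\qquad v_j(F_j-F_i)\ge p_j-\alpha(a_j+v_i)\quad(0\le i<j\le n).\tag{R}$$

1. *Before the first step, draw $q\in[n]$ with probability $\pi_q=F_q-F_{q-1}$. Set $G_i^t=N_i^t$ for $i\ge q$ and $G_i^t=0$ for $i<q$. Then CA has expected cost at most $\alpha\,\mathrm{LP}+B$.*
2. *If $f$ is known, there is a deterministic credit rule under which CA costs at most $\alpha\,\mathrm{LP}+B$.*

Both lemmas rest on the following sitewise estimate. Unused credit, leftover stock and the empty space in a cut shipment all share one allowance of $b_i+c_i$ units.

**Lemma 4 (Structural properties of CA).** *Fix a credit rule and a site $i$, and let the hub grant any part of each request. The cost at site $i$ satisfies the following.*

1. *$\mathrm{cost}_i\le p_iN_i-v_iG_i+p_i(Q_i-L_i)+p_i(b_i+c_i)$.*
2. *If the site is cut and receives nothing after the step of its first cut, then $\mathrm{cost}_i\le p_iN_i-v_iL_i+p_i(b_i+c_i)$.*

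Unlike GPA, CA needs no advance bound on demand. Our upper bounds hold for arbitrary initial stocks, with $b_i$ read as the largest one-step demand that actually occurs at site $i$.

## 5 Optimal Guarantees for OSSA

Let $\alpha_D$ be the least $\alpha\ge1$ satisfying (D). It is found by solving at most one quadratic equation per ordered pair of sites.

Let $\alpha_R$ be the least $\alpha\ge1$ for which (R) has a solution. This is a linear program with $O(n^2)$ constraints. Lemma 13 gives the closed form

$$\alpha_R=\max\left\{1,\ \max_{\substack{0=i_0<i_1<\dots<i_m\le n\\ m\ge2}}\ \frac{\sum_{h=1}^m p_{i_h}/v_{i_h}-1}{\sum_{h=1}^m (a_{i_h}+v_{i_{h-1}})/v_{i_h}}\right\}.\tag{2}$$

Applying Lemmas 2 and 3 at these two values, with $\mathrm{LP}\le\mathrm{cost}(\mathrm{OPT})$, gives the main theorem.

**Theorem 5.** *On every network, the following hold with $B=\sum_ip_i(b_i+c_i)$.*

1. *With hidden supply, a deterministic policy costs at most $\alpha_D\,\mathrm{cost}(\mathrm{OPT})+B$.*
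2. *With hidden supply, a randomized policy has expected cost at most $\alpha_R\,\mathrm{cost}(\mathrm{OPT})+B$.*
3. *With known supply, a deterministic policy costs at most $\alpha_R\,\mathrm{cost}(\mathrm{OPT})+B$.*

To compare this with (1), let $\kappa=\max_ip_i/\min_ip_i$ and

$$\rho(\kappa)=\begin{cases}4/(4-\kappa)&1\le\kappa\le2,\\ \kappa&\kappa\ge2.\end{cases}$$

**Corollary 6.** *Every network has $\alpha_R\le\alpha_D\le\rho(\kappa)$. For every $\kappa\ge1$, some two-site network has $\alpha_R=\rho(\kappa)$. If all penalties equal $p$, then $\alpha_D<4/3$ unless some site has unit cost $0$ and another has unit cost $p/2$. In that case $\alpha_R=\alpha_D=4/3$.*

For example, take $p=1$ and two sites with unit costs $1/2$ and $1/4$. GPA serves two thirds of the demand at the first site. When supply is ample and all demand occurs there, it pays $2/3$ per unit against an optimum of $1/2$, so its ratio is exactly $4/3$. Theorem 5 gives $\alpha_D=4-2\sqrt2\approx1.172$ and $\alpha_R=7/6\approx1.167$.

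**Lower bounds.** The ratios in Theorem 5 cannot be improved on any network.

**Proposition 7.** *On every network, any deterministic algorithm for a single pool of hidden size has ratio at least $\alpha_D$.*

**Proposition 8.** *On every network, any randomized algorithm for a single pool has ratio at least $\alpha_R$, even if it knows $s$.*

It is remarked in [NCYT26] that knowing $s$ alone does not help. Network by network, this is true for randomized algorithms. The example above shows that it can fail for deterministic ones.

The constant in the additive term is also optimal.

**Proposition 9.** *Let $p_i=p$, $w_i=0$ and $c_i=1$ for all $i$. Suppose a randomized algorithm that knows $s$ satisfies $\mathbb E[\mathrm{cost}(\mathrm{ALG})]\le\alpha\,\mathrm{cost}(\mathrm{OPT})+\beta$ on all single-pool instances, for some finite $\alpha$. Then $\beta\ge p\sum_{i\ge2}b_i$.*

With $n=2$ and $b_1=1$, this reads $\beta\ge\frac{b_2}{b_2+3}B$. So $B$ cannot be replaced by $(1-\varepsilon)B$ for any fixed $\varepsilon>0$.

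That argument uses large demand bounds. The truck capacities are needed in the additive term as well.

**Proposition 10.** *For each integer $c\ge1$, there is a two-site network with $p=b_1=b_2=c_2=1$ and $c_1=c$, and hence $B=c+3$, on which the following holds for deterministic algorithms with hidden $s$. A guarantee of $\frac43\mathrm{LP}+\beta$ requires $\beta\ge c$. A guarantee of $\frac43\mathrm{cost}(\mathrm{OPT})+\beta$ requires $\beta\ge5c/6$.*

## 6 OSSA with Replenishment

Now let supply arrive over time at a single pool. The adversary fixes hidden integers $0=S^0\le S^1\le S^2\le\cdots$. Both the algorithm and OPT must obey $\sum_iL_i^t\le S^t$ for all $t$.

The hub may now run dry many times, and every partly filled truck is charged in full. Neither the worst-case ratio nor the additive term increases.

**Theorem 11.** *Under adversarial replenishment, CA with the proportional credit of Lemma 2 at $\alpha=\rho(\kappa)$ costs at most $\rho(\kappa)\,\mathrm{cost}(\mathrm{OPT})+B$. With equal penalties, this bound is $\frac43\,\mathrm{cost}(\mathrm{OPT})+p\sum_i(b_i+c_i)$.*

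Fixed supply is a special case. By Corollary 6 and Propositions 8 and 9, both the ratio and the additive constant are therefore optimal in the worst case over networks.

## 7 Conclusion, Discussions, and Future Directions

The optimal deterministic ratio of OSSA is decided by a single pair of sites. The optimal randomized ratio is decided by a chain of sites, and it equals the optimal ratio with known supply. For hidden supply, both are attained by policies that never look at the hub's replies.

Some questions remain. Our additive term is optimal in the worst case over networks, but we have not determined it for each network. At ratio $4/3$ against the unrelaxed optimum, the best deterministic coefficient of $p\sum_ic_i$ alone lies in $[5/6,1]$, and randomization may lower it. Under replenishment, we have determined only the worst-case ratio. Several hubs with different route costs are outside our model.

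## References

- [AAG09] N. Alon, Y. Azar, S. Gutner. Admission control to minimize rejections and online set cover with repetitions. *ACM Transactions on Algorithms*, 2009. arXiv:0803.2842.
- [AM26] A. Ahmadi-Javid, M. Mohammadi. Optimal threshold policies for online matching with nested classes of vertices: allocation applications in last-mile delivery and revenue management. arXiv:2612.51036.
- [BQ09] M. O. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research* 57:950–963, 2009.
- [Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87, 1970.
- [EM10] S. Eren, C. Maglaras. Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management*, 2010.
- [Lan23] Y. Lan. Adaptive robust capacity control with adjustable regret. PHBS Working Paper 20230103, 2023.
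- [LGBK08] Y. Lan, H. Gao, M. O. Ball, I. Karaesmen. Revenue management with limited demand information. *Management Science* 54:1594–1609, 2008.
- [MS06] M. Mahdian, A. Saberi. Multi-unit auctions with unknown supply. *ACM Conference on Electronic Commerce*, 2006.
- [MST21] W. Ma, D. Simchi-Levi, C.-P. Teo. On policies for single-leg revenue management with limited demand information. *Operations Research*, 2021. arXiv:1810.10900.
- [NCYT26] T. Y. Neoh, D. Choo, M. Yue, M. Tambe. Online allocation with unknown shared supply. arXiv:2605.07080, 2026.

## A Deferred Proofs

A set $A$ is *tight* for a feasible vector $x$ if $x(A)=f(A)$. We use two standard facts about polymatroids [Edm70].

- **(P1)** A union of sets that are tight for $x$ is tight for $x$.
- **(P2)** The function $r(A)=\max_{x\in P}x(A)$ is nondecreasing and submodular. If $x$ is coordinatewise maximal among the vectors of $P$ supported on $A$, then $x(A)=r(A)$.

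In the model of Definition 1, a site whose request is cut belongs to a set that is tight for the cumulative shipments. That set stays tight, so the site receives nothing afterwards.

### A.1 Proofs for Section 4

**Proof of Lemma 4.** We drop the index $i$. Define $y^0=0$ and

$$y^t=(y^{t-1}-\nu^t)_++\ell^t.$$

CA requests nothing until the initial stock is used up. Hence $y^t$ is the shipped stock on hand after step $t$, and the demand lost at step $t$ is $(\nu^t-y^{t-1})_+$. Summing over $t$, the total lost demand is $N-L+y$.

Let $e^t=G^t-Q^t\in[0,c)$ be the unused credit, and let $\varphi^t=Q^t-Q^{t-1}-\ell^t\ge0$ be the amount cut at step $t$. We claim that

$$e^t+y^t+\varphi^t\le b+c\qquad\text{for all }t.\tag{3}$$

At $t=0$ all three terms are zero. For $t\ge1$,

$$\begin{aligned}
e^t+y^t+\varphi^t&=e^{t-1}+(G^t-G^{t-1})+(y^{t-1}-\nu^t)_+\\
&\le e^{t-1}+\max\{\nu^t,y^{t-1}\}\\
&\le\max\{c+b,\ e^{t-1}+y^{t-1}\}.
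\end{aligned}$$

So (3) follows by induction.

*Property 1.* Requests are multiples of $c$, so transport costs at most $aQ$. Therefore

$$\mathrm{cost}\le aQ+p(N-L+y)=pN-vG+p(Q-L)+ve+py.$$

Now use $v\le p$ and (3).

*Property 2.* Let $T$ be the step of the first cut. Then $Q^T=L+\varphi^T$ and $y\le y^T$, and transport costs at most $aQ^T$. Therefore

$$\mathrm{cost}\le pN-vL+a\varphi^T+py^T.$$

Now use $a\le p$ and (3). ∎

In the model of Definition 1, put $x_i=L_i$ if site $i$ is ever cut, and $x_i=G_i$ otherwise. A site that is never cut has $Q_i=L_i$. So Lemma 4 gives

$$\mathrm{cost}(\mathrm{CA})\le\Phi(x)+B,\qquad L\le x\le G.\tag{4}$$

**Proof of Lemma 2.** Let $x$ be as in (4), and let $x^*$ attain LP. Put $\Lambda=\max_j(p_j-\alpha a_j)_+$. By the definition of $\gamma_i$, the bound $\gamma_i\le1$, and (D),

$$p_i-v_i\gamma_i\le\alpha a_i,\qquad \Lambda\gamma_i\le\min\{\alpha v_i,\Lambda\}.\tag{5}$$

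Let $A$ be the union of all sets that are tight for $L$. It contains every cut site. By (P1), $L(A)=f(A)\ge x^*(A)$.

*Sites outside $A$.* Here $x_i=\gamma_iN_i$. By (5) and $x_i^*\le N_i$,

$$p_iN_i-v_ix_i\le\alpha a_iN_i\le\alpha(p_iN_i-v_ix_i^*).\tag{6}$$

*Sites in $A$.* We claim that for all $z\in[0,\gamma_iN_i]$,

$$p_iN_i+(\Lambda-v_i)z\le N_i\min\{\alpha p_i,\ \alpha a_i+\Lambda\}.$$

At $z=0$ this follows from $\alpha\ge1$ and the definition of $\Lambda$. At $z=\gamma_iN_i$ it follows by adding the two inequalities in (5). The left side is affine in $z$, so the claim holds.

Taking $z=x_i$ and using $L_i\le x_i$, we get

$$\begin{aligned}
p_iN_i-v_ix_i+\Lambda L_i&\le\alpha p_i(N_i-x_i^*)+(\alpha a_i+\Lambda)x_i^*\\
&=\alpha(p_iN_i-v_ix_i^*)+\Lambda x_i^*.
\end{aligned}\tag{7}$$

Summing (6) and (7) gives $\Phi(x)\le\alpha\,\mathrm{LP}+\Lambda\,(x^*(A)-L(A))\le\alpha\,\mathrm{LP}$. The lemma follows from (4). ∎

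Lemma 3 needs the following inequality. It holds however the adversary fills the supply under each cutoff.

**Lemma 12.** *Suppose $\alpha\ge1$ and $F$ satisfy (R), and let $\pi_q=F_q-F_{q-1}$. For each $q\in[n]$, let $x^{(q)}$ be maximal among the vectors of $P$ supported on $\{q,\dots,n\}$. Then $\sum_q\pi_q\Phi(x^{(q)})\le\alpha\,\mathrm{LP}$.*

*Proof.* Write $r[q,j]=r(\{q,\dots,j\})$, which is $0$ when $q>j$. For $1\le q\le j\le n$, define

$$\Delta(q,j)=r[q,j]-r[q,j-1],$$

and put $\Delta(0,j)=0$.

*Step 1: the saving under one cutoff.* By (P2), $x^{(q)}(\{q,\dots,j\})\le r[q,j]$, with equality at $j=n$. Summation by parts gives

$$\sum_jv_jx_j^{(q)}\ \ge\ v_n\,r[q,n]-\sum_{j=q}^{n-1}(v_{j+1}-v_j)\,r[q,j]\ =\ \sum_{j\ge q}v_j\Delta(q,j).\tag{8}$$

*Step 2: a flow on the sites.* For $0\le i<j\le n$, let

$$\mu_{ij}=\Delta(i+1,j)-\Delta(i,j).$$

This is nonnegative, by monotonicity of $r$ when $i=0$ and by submodularity when $i\ge1$. Telescoping gives $\Delta(q,j)=\sum_{i<q}\mu_{ij}$. In particular, the flow into a site $j\ge1$ is

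$$\sum_{i<j}\mu_{ij}=r[j,j]\le N_j.\tag{9}$$

Telescoping in the second index, the flow out of $j\ge1$ is

$$\sum_{h>j}\mu_{jh}=r[j+1,n]-\big(r[j,n]-r[j,j]\big).$$

So the net flow into $j$ is $r[j,n]-r[j+1,n]$. Let $x^*$ attain LP. Since $v_0=0$ and $x^*(\{j,\dots,n\})\le r[j,n]$,

$$\begin{aligned}
\sum_{i<j}\mu_{ij}(v_j-v_i)&=\sum_jv_j\big(r[j,n]-r[j+1,n]\big)\\
&=\sum_j(v_j-v_{j-1})\,r[j,n]\ \ge\ \sum_jv_jx_j^*.
\end{aligned}\tag{10}$$

*Step 3: averaging over cutoffs.* The right side of the inequality in (R) equals $\alpha(v_j-v_i)-(\alpha-1)p_j$. Using (8), then (R), and then (9) and (10),

$$\begin{aligned}
\sum_q\pi_q\sum_jv_jx_j^{(q)}&\ge\sum_jv_j\sum_{q\le j}\pi_q\sum_{i<q}\mu_{ij}=\sum_{i<j}\mu_{ij}\,v_j(F_j-F_i)\\
&\ge\sum_{i<j}\mu_{ij}\big(\alpha(v_j-v_i)-(\alpha-1)p_j\big)\\
&\ge\alpha\sum_jv_jx_j^*-(\alpha-1)\sum_jp_jN_j.
\end{aligned}$$

Subtracting both ends from $\sum_jp_jN_j$ proves the lemma. ∎

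**Proof of Lemma 3.** *Part 1.* Fix the cutoff $q$. The shipment vector $L$ lies in $P$ and is supported on $\{q,\dots,n\}$. Extend it to a maximal such vector $x^{(q)}\ge L$.

A cut site lies in a set that is tight for $L$, so it has $x_i^{(q)}=L_i$. Every other site has $x_i^{(q)}\le G_i$. Thus $x^{(q)}\le x$ for the vector $x$ in (4). Since $\Phi$ is decreasing, CA costs at most $\Phi(x^{(q)})+B$. Averaging over $q$ and applying Lemma 12 proves the claim.

*Part 2.* Knowing $f$, maintain a vector $x^{(q)}$ for each $q$, initially zero. At step $t$, go through the sites $i\ge q$ and raise $x_i^{(q)}$ by the largest amount, up to $\nu_i^t$, that keeps the vector feasible. Then set $G^t=\sum_q\pi_qx^{(q)}$.

This is a valid credit rule. By convexity $G^t$ is feasible, and $Q^t\le G^t$, so no request is cut. By (4), the cost is at most

$$\Phi(G)+B=\sum_q\pi_q\Phi(x^{(q)})+B.$$

At the end, any coordinate $i\ge q$ with $x_i^{(q)}<N_i$ was once blocked by a tight set, and that set is still tight. So each $x^{(q)}$ is maximal, and Lemma 12 applies. ∎

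### A.2 Proofs for Section 5

Theorem 5 follows directly from Lemmas 2 and 3. We prove formula (2), then the lower bounds, and finally Corollary 6.

For $\alpha\ge1$ and $0\le i<j\le n$, put

$$g(i,j)=\frac{p_j-\alpha(a_j+v_i)}{v_j}.$$

A *chain* is a sequence $0=i_0<i_1<\dots<i_m\le n$ with $m\ge0$. Its *weight* is $\sum_{h=1}^mg(i_{h-1},i_h)$.

**Lemma 13.** *For $\alpha\ge1$, system (R) has a solution if and only if every chain has weight at most $1$. Consequently, (2) holds.*

*Proof.* If $F$ solves (R), then telescoping bounds the weight of any chain by $F_{i_m}\le1$.

Conversely, suppose all chains have weight at most $1$. Define $F_0=0$ and

$$F_j=\max\Big\{F_{j-1},\ \max_{i<j}\big(F_i+g(i,j)\big)\Big\}.$$

By induction, $F_j$ is at most the weight of some chain ending at an index at most $j$. This is clear if $F_j=F_{j-1}$. If $F_j=F_i+g(i,j)$, take the chain for $F_i$, which ends at some $i'\le i$, and append $j$. This suffices because $g(i',j)\ge g(i,j)$. Hence $F_n\le1$, and raising $F_n$ to $1$ gives a solution of (R).

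Chains with $m\le1$ have weight at most $1$ whenever $\alpha\ge1$. For $m\ge2$, the denominator in (2) is positive, and the weight is at most $1$ exactly when $\alpha$ is at least the displayed fraction. ∎

In the lower bounds, *presenting net demand $K$* at a site $i$ that has had no demand means giving it one unit in each of $b_i+K$ consecutive steps, with no demand elsewhere. Given enough supply, OPT can serve all of it by shipping $K$ units at step 1, at cost at most $a_iK+w_i$.

Terms written with $O(\cdot)$ may depend on the network, $\alpha$ and $\beta$. Instances with $s=0$ show that no ratio is below $1$, so we may assume $\alpha\ge1$.

**Proof of Proposition 7.** Suppose a deterministic algorithm has ratio $\alpha<\alpha_D$. Then (D) fails for some pair $(i,j)$. We have $i\ne j$, since $(p_i-\alpha a_i)_+\le v_i$. Put $\gamma=(p_i-\alpha a_i)/v_i\in(0,1]$ and $\Lambda=p_j-\alpha a_j$. Then

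$$\Lambda\ge\gamma\Lambda>\alpha v_i.\tag{11}$$

Present net demand $K$ at site $i$, and grant every request. Suppose the algorithm ships $X$ units to $i$, $Z$ units to $j$, and $s\ge X+Z$ units in total. Its cost so far is at least $p_iK-v_iX+a_jZ$. This history is consistent with both of the following instances.

*Ample supply.* The supply is $s+K$, and the sequence ends. Then $\mathrm{cost}(\mathrm{OPT})\le a_iK+w_i$, so

$$0\le a_jZ\le v_i(X-\gamma K)+O(1).\tag{12}$$

*Exhausted supply.* The supply is exactly $s$, and we next present net demand $s$ at site $j$. The algorithm loses another $s-Z$ units, while $\mathrm{cost}(\mathrm{OPT})\le p_iK+a_js+w_j$. The guarantee rearranges to

$$\Lambda(s-Z)-v_iX-(\alpha-1)a_jZ\le(\alpha-1)p_iK+O(1).$$

*Combining.* Using $s-Z\ge X$ and (12),

$$(\Lambda-\alpha v_i)X+(\alpha-1)v_i\gamma K\le(\alpha-1)p_iK+O(1).$$

The coefficient of $X$ is positive by (11), and $X\ge\gamma K-O(1)$ by (12). Dividing by $K$ and letting $K\to\infty$ gives $(\Lambda-v_i)\gamma\le(\alpha-1)p_i$. Since $v_i\gamma=p_i-\alpha a_i$, this says $\gamma\Lambda\le\alpha v_i$, contradicting (11). ∎

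**Proof of Proposition 8.** Suppose an algorithm that knows $s$ has ratio $\alpha$. By Lemma 13, it suffices to show that every chain has weight at most $1$. Fix a chain with $m\ge1$, and write $g_h=g(i_{h-1},i_h)$.

For $l\in[m]$, instance $I_l$ has supply $s$ and presents net demand $s$ at the sites $i_1,\dots,i_l$ in that order. Let $(1-z_h)s$ be the expected demand lost at site $i_h$. Because the algorithm is online, $z_h$ is the same in all $I_l$ with $l\ge h$. In those instances, site $i_h$ receives at least $z_hs$ units in expectation. Instance $I_m$ therefore gives $\sum_hz_h\le1$.

On $I_l$, OPT can send the whole supply to $i_l$. Hence

$$\mathbb E[\mathrm{cost}(\mathrm{ALG})]\ge s\sum_{h\le l}(p_{i_h}-v_{i_h}z_h),\qquad \mathrm{cost}(\mathrm{OPT})\le s\Big(\sum_{h\le l}p_{i_h}-v_{i_l}\Big)+w_{i_l}.$$

The guarantee then implies

$$\sum_{h\le l}v_{i_h}z_h\ \ge\ \alpha v_{i_l}-(\alpha-1)\sum_{h\le l}p_{i_h}-O(1/s)\ =\ \sum_{h\le l}v_{i_h}g_h-O(1/s).$$

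Multiply this inequality by $1/v_{i_l}-1/v_{i_{l+1}}\ge0$ for $l<m$, and by $1/v_{i_m}$ for $l=m$. Summing over $l$ yields

$$1\ge\sum_hz_h\ge\sum_hg_h-O(1/s).$$

Letting $s\to\infty$ completes the proof. ∎

**Proof of Proposition 9.** Let $\bar b=\sum_{i\ge2}b_i$. Fix an integer $H\ge1$, and let $s=H\bar b$.

For $t\in[H+1]$, instance $J_t$ gives demand $b_i$ to every site $i\ge2$ in each of the steps $1,\dots,t$. It then presents net demand $s-(t-1)\bar b$ at site 1. The total net demand is $s$ and transport is free, so $\mathrm{cost}(\mathrm{OPT})=0$. The algorithm's expected cost on each $J_t$ is therefore at most $\beta$.

For $t\le H$, let $Y_t$ be the total stock at the sites $i\ge2$ after step $t$. It has the same distribution in $J_t$ and in $J_{H+1}$.

In $J_t$, these $Y_t$ units are never used. Total demand equals the supply plus the initial stock, so at least $Y_t$ units of demand are lost. Thus $p\,\mathbb E[Y_t]\le\beta$.

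In $J_{H+1}$, at least $\bar b-Y_t$ units are lost at step $t+1$. Thus

$$\beta\ge p\sum_{t=1}^H\big(\bar b-\mathbb E[Y_t]\big)\ge H(p\bar b-\beta).$$

So $\beta\ge\frac{H}{H+1}\,p\bar b$ for every $H$. ∎

**Proof of Proposition 10.** Take $w_1=c/2$ and $w_2=0$. Let $\delta=0$ if the benchmark is LP, and $\delta=c/3$ if it is OPT.

Give site 1 one unit of demand per step, and grant every request. After any step, let $N$ be the net demand at site 1, $M$ the number of trucks paid for there, $L$ the number of units shipped there, and $y$ its stock. The cost so far is $cM/2+N-L+y$.

*Ample supply.* Suppose the sequence ends and supply is ample. Then $\mathrm{LP}=N/2$. Also $\mathrm{cost}(\mathrm{OPT})\le N/2+c/4$, because a remainder of $u<c$ units costs $\min\{u,c/2\}\le u/2+c/4$. Hence

$$cM/2+N/3-L+y\le\beta+\delta.\tag{13}$$

*Exhausted supply.* Suppose instead that $s$ equals the total shipped so far, and present net demand $s$ at site 2. The algorithm loses at least $L$ more units, while both benchmarks are at most $N$. Hence

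$$cM/2-N/3+y\le\beta.\tag{14}$$

*Combining.* Adding (13) and (14) gives, after every step,

$$(cM-L)+2y\le2\beta+\delta.$$

Suppose every nonzero shipment to site 1 had fewer than $c$ units. Each would raise $cM-L$ by at least $1$, so there could be only finitely many of them. Then (13) would fail for large $N$.

So some shipment has at least $c$ units. Just after it, $y\ge c$ and $cM\ge L$. This gives $\beta\ge c-\delta/2$, which proves both claims. ∎

**Proof of Corollary 6.** Theorem 5(1) and Proposition 8 give $\alpha_R\le\alpha_D$.

On $[0,1]$, the function $\kappa u+(1-u)^2$ has the unique minimizer $u_\kappa=(1-\kappa/2)_+$, where its value is $\kappa/\rho(\kappa)$. So for $\alpha=\rho(\kappa)$,

$$\kappa(1-\alpha u)\le\alpha(1-u)^2,$$

with equality only at $u=u_\kappa$. Put $u=a_i/p_i$, multiply by $p_i^2$, and use $p_{\max}:=\max_jp_j\le\kappa p_i$. This gives

$$p_{\max}\,(p_i-\alpha a_i)_+\le\alpha v_i^2,\tag{15}$$

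which implies (D). Hence $\alpha_D\le\rho(\kappa)$.

For tightness, take $(p_1,a_1)=(1,u_\kappa)$ and $(p_2,a_2)=(\kappa,0)$. The fraction in (2) equals $\kappa/(\kappa u_\kappa+(1-u_\kappa)^2)=\rho(\kappa)$.

Now let all penalties equal $p$, and let $\alpha=4/3$. By the equality case above, the pair $(i,j)$ satisfies (D) strictly unless $a_i=p/2$ and $a_j=0$. If no such pair exists, continuity gives $\alpha_D<4/3$. If one exists, its two-site chain gives $\alpha_R\ge4/3$. ∎

### A.3 Proofs for Section 6

**Proof of Theorem 11.** Let $\alpha=\rho(\kappa)$. By (15) and $\gamma_i\le1$,

$$p_{\max}\gamma_i\le\min\{\alpha v_i,\ p_{\max}\}.\tag{16}$$

Let $T$ be the last step at which any request is cut, with $T=0$ if there is none. Then $\sum_iL_i^T=S^T$. All later requests are granted, so

$$0\le Q_i-L_i=Q_i^T-L_i^T\le\gamma_iN_i^T-L_i^T.$$

Property 1 of Lemma 4, together with $p_i-v_i\gamma_i\le\alpha a_i$, gives

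$$\mathrm{cost}(\mathrm{CA})\le\sum_i\big(\alpha a_iN_i+p_{\max}\gamma_iN_i^T\big)-p_{\max}S^T+B.\tag{17}$$

Suppose OPT loses $N_i^T-u_i$ units at site $i$ during steps $1,\dots,T$. Then $0\le u_i\le N_i^T$. OPT must have shipped at least $u_i$ units to site $i$ by step $T$, so $\sum_iu_i\le S^T$.

Every unit of net demand costs OPT at least $a_i$, and every lost unit costs it a further $v_i$. Therefore

$$\begin{aligned}
\alpha\,\mathrm{cost}(\mathrm{OPT})+p_{\max}S^T&\ge\sum_i\big(\alpha a_iN_i+\alpha v_i(N_i^T-u_i)+p_{\max}u_i\big)\\
&\ge\sum_i\big(\alpha a_iN_i+p_{\max}\gamma_iN_i^T\big),
\end{aligned}$$

where the last step uses (16). Substituting into (17) proves the theorem. ∎
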